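# Simplifying the Privacy Analysis of ADMM-Based Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning with the alternating direction method of multipliers (ADMM), every model that a node sends to its neighbors can reveal something about its data. Zhang, Khalili and Liu (2018) introduced penalty perturbation and, as their main result, bounded its privacy loss over all nodes and all iterations. Their proof, like the later and shorter analyses of objective perturbation, computes the output density by a nonlinear change of variables in $\mathbb R^d$ and compares Jacobian determinants. We give an elementary proof that uses no output density, second derivative or matrix. Adding a data point is equivalent to sliding the noise along that point's feature vector, so it suffices to compare the probabilities of two intervals on a line. This proves the full theorem, with the constant $1.4$ lowered to $0.5$ and without strong convexity of the regularizer or any condition on the dual step size.

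## 1. Introduction

When training data are held by several parties, ADMM lets them learn a common model by alternating local optimization with the exchange of local models (Boyd et al., 2011). An observer may see every exchanged model, so a guarantee of differential privacy (Dwork et al., 2006) has to cover the whole sequence.

Zhang et al. (2018, Theorem 4.1) gave such a guarantee for their penalty perturbation method. Each of its local updates is an instance of objective perturbation, and their proof follows the framework of Chaudhuri et al. (2011). It expresses the noise as a function of the output, changes variables, and bounds a ratio of Jacobian determinants through the eigenvalues of a matrix of rank two.

The determinant estimate has since been shortened. Redberg & Wang (2021) apply the matrix determinant lemma to the addition of one data point, and related bounds appear in Dwork et al. (2024) and Cho & Sun (2024). The simplest version we know compares both Hessians with the Hessian of the data they share, as in Watkins & Arora (2026, Section 4.2). These works use Gaussian noise, but their determinant step applies equally to penalty perturbation. This route still goes through the $d$-dimensional change of variables.

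In this study we remove the change of variables and the determinants together. We condition on the part of the noise orthogonal to the feature vector of one data point. The outputs with and without that point then lie on the same curve and differ only in how the curve is parametrized. The reparametrization moves each interval a little and stretches it a little, and these two effects are the two terms of the privacy bound.

Section 2 recalls the setting. Section 3 states the one lemma we need, and Section 4 states the privacy theorem. Section 5 compares the argument with earlier ones, and Section 6 concludes. The complete proofs are in Appendices A and B. The convergence results of Zhang et al. concern the noiseless iteration and are not treated here.

## 2. Preliminaries

### 2.1 Problem Formulation

A connected undirected network has nodes $1,\dots,N$. Node $i$ has a neighbor set $\mathscr V_i$ of size $V_i\ge1$ and a dataset $D_i=\{(x_i^n,y_i^n)\}_{n=1}^{B_i}$, with $x_i^n\in\mathbb R^d$ and $y_i^n\in\{-1,1\}$. Its objective is

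$$O(f,D_i)=\frac{C}{B_i}\sum_{n=1}^{B_i}\mathscr L(y_i^nf^Tx_i^n)+\frac{\rho}{N}R(f),$$

where $C,\rho>0$, $\mathscr L$ is the loss and $R$ is the regularizer. We write $\|\cdot\|$ for the Euclidean norm.

### 2.2 Penalty Perturbation proposed in (Zhang et al., 2018)

The penalties $\eta_i(t)>0$, noise parameters $\alpha_i(t)>0$ and dual step size $\theta$ are fixed independently of the data. The initial models $f_i(0)$ are drawn independently of the data, and $\lambda_i(0)=0$. In iteration $t=1,\dots,T$, node $i$ draws fresh independent noise $\epsilon_i(t)$ with density proportional to $\exp(-\alpha_i(t)\|\epsilon\|)$ and broadcasts

$$f_i(t)=\operatorname*{argmin}_f\Big\{O(f,D_i)+2\lambda_i(t-1)^Tf+\eta_i(t)\sum_{j\in\mathscr V_i}\Big\|f+\epsilon_i(t)-\frac{f_i(t-1)+f_j(t-1)}2\Big\|^2\Big\}.\tag{1}$$

It then sets

$$\lambda_i(t)=\lambda_i(t-1)+\frac\theta2\sum_{j\in\mathscr V_i}\big(f_i(t)-f_j(t)\big).\tag{2}$$

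### 2.3 Differential Privacy

Let $f(t)=\{f_i(t)\}_{i=1}^N$ and $D_{all}=\{D_i\}_{i=1}^N$. As in Zhang et al. (2018), $D_{all}$ and $\hat D_{all}$ are neighboring if one arises from the other by replacing at most one data point.

**Definition 2.1.** The algorithm is $\beta$-differentially private over $T$ iterations if, for all neighboring $D_{all},\hat D_{all}$ and all Borel sets $S$,

$$\Pr\big(\{f(t)\}_{t=0}^T\in S\mid D_{all}\big)\le e^\beta\Pr\big(\{f(t)\}_{t=0}^T\in S\mid\hat D_{all}\big).$$

### 2.4 Proximal Maps

For a convex differentiable $H:\mathbb R^d\to\mathbb R$, let $\operatorname{prox}_H(z)$ be the unique minimizer of $H(f)+\frac12\|f-z\|^2$ (Moreau, 1965). Setting the gradient to zero gives

$$f=\operatorname{prox}_H(z)\iff f+\nabla H(f)=z.\tag{3}$$

Let $f=\operatorname{prox}_H(z)$ and $f'=\operatorname{prox}_H(z')$. Convexity gives $(\nabla H(f)-\nabla H(f'))^T(f-f')\ge0$, which by (3) reads

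$$\|f-f'\|^2\le(z-z')^T(f-f').\tag{4}$$

In particular, $\operatorname{prox}_H$ is continuous.

## 3. Analysis of One Update

We work under two assumptions.

***Assumption 1:*** $\mathscr L$ is convex and differentiable, $|\mathscr L'|\le1$, and $\mathscr L'$ is $c_1$-Lipschitz.

***Assumption 2:*** $R$ is convex and differentiable.

Both are implied by the assumptions of Zhang et al., who require $|\mathscr L'|\le1$, $0<\mathscr L''\le c_1$, and a $1$-strongly convex, twice continuously differentiable $R$.

### 3.1 Writing the update as a proximal step

Define

$$z_i(t)=\frac1{2V_i}\sum_{j\in\mathscr V_i}\big(f_i(t-1)+f_j(t-1)\big)-\frac{\lambda_i(t-1)}{\eta_i(t)V_i}.$$

Dividing the objective in (1) by $2\eta_i(t)V_i$ and completing the square gives

$$f_i(t)=\operatorname{prox}_{O(\cdot,D_i)/(2\eta_i(t)V_i)}\big(z_i(t)-\epsilon_i(t)\big).\tag{5}$$

A data point $(x,y)$ contributes the term $b_i(t)\mathscr L(u^Tf)$ to the function in the subscript, where

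$$u=yx,\qquad b_i(t)=\frac{C}{2\eta_i(t)V_iB_i}.$$

### 3.2 Adding one data point

The following lemma bounds the effect of one such term.

**Lemma 3.1.** *Let $H$ be convex and differentiable, and let $\mathscr L$ satisfy Assumption 1. For $b>0$ and $\|u\|\le1$, put $H_u(f)=H(f)+b\mathscr L(u^Tf)$. Let $Z$ have density proportional to $\exp(-\alpha\|z-z_0\|)$, where $\alpha>0$ and $z_0\in\mathbb R^d$. Then for every Borel set $S$,*

$$e^{-\alpha b}\Pr\big(\operatorname{prox}_H(Z)\in S\big)\le\Pr\big(\operatorname{prox}_{H_u}(Z)\in S\big)\le(1+c_1b)\,e^{\alpha b}\Pr\big(\operatorname{prox}_H(Z)\in S\big).\tag{6}$$

The gradient of the added term is always a multiple of $u$, so it can be absorbed by sliding $Z$ parallel to $u$. The slide moves points by at most $b$, which accounts for the factors $e^{\pm\alpha b}$. It stretches lengths by a factor between $1$ and $1+c_1b$, which accounts for the rest.

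## 4. Privacy of Penalty Perturbation

Applying Lemma 3.1 to the removed data point and to its replacement, in each iteration, gives the main result.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that every feature vector has norm at most $1$. Then penalty perturbation is $\beta_0$-differentially private over $T$ iterations, where*

$$\beta_0=\max_i\sum_{t=1}^T\Big(2\alpha_i(t)b_i(t)+\ln\big(1+c_1b_i(t)\big)\Big)\le\max_i\sum_{t=1}^T\frac{C\,(0.5c_1+\alpha_i(t))}{\eta_i(t)V_iB_i}.\tag{7}$$

*In particular, it is $\beta$-differentially private for every*

$$\beta\ge\max_i\sum_{t=1}^T\frac{C\,(1.4c_1+\alpha_i(t))}{\eta_i(t)V_iB_i}.$$

The last assertion is Theorem 4.1 of Zhang et al. (2018). Their proof also uses $\eta_i(t)\ge\theta$ and $2c_1<\frac{B_i}{C}(\frac\rho N+2\theta V_i)$ to keep certain eigenvalues in $[-\frac12,\frac12]$. Neither condition is needed here.

## 5. Discussion

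### 5.1 Simpler proof

In our notation, the simplest earlier route to (6) has three steps, in addition to the bound on ratios of the noise density.

1. Check that $f\mapsto f+\nabla H_u(f)$ is a differentiable bijection of $\mathbb R^d$, and obtain the output density from the nonlinear change-of-variables theorem.
2. Write its Jacobian as $A+b\mathscr L''(u^Tf)uu^T$ with $A=I+\nabla^2H(f)$, and apply the matrix determinant lemma.
3. Bound the resulting factor $1+b\mathscr L''(u^Tf)\,u^TA^{-1}u$ using $A\succeq I$.

That argument is brief once the change-of-variables theorem is granted. Appendix A dispenses with that theorem and with the matrix algebra, and it invokes nothing comparable in their place. From convexity it uses only (3) and (4). From integration it uses Fubini's theorem, an affine substitution in one variable, and the fact that measures on a line can be compared on intervals.

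For twice differentiable objectives, steps 1–3 also yield (7). We therefore do not claim the smaller constant or the removal of the conditions on $\theta$ as new. The contribution is the proof.

### 5.2 Generalization & comparison

Because no output density is needed, the same proof covers every closed proper convex $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. This includes $\ell_1$ penalties and closed convex constraints. For closed proper convex $H$, the map $\operatorname{prox}_H$ is defined everywhere, and $f=\operatorname{prox}_H(z)$ if and only if $z-f$ is a subgradient of $H$ at $f$ (Moreau, 1965). Adding two subgradient inequalities gives (4). Identity (9) below still holds, because a subgradient of $H$ plus the gradient of the added loss is a subgradient of $H_u$. Nothing else changes.

In this generality the output can have atoms, so the determinant argument does not apply directly. Kifer et al. (2012) reach such cases through smooth approximation and a limit theorem for differential privacy. Both of these steps are avoided here.

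Several ideas in our proof come from earlier work.

- Matching two noise values through the optimality condition is the starting point of Chaudhuri et al. (2011). Neel et al. (2020) use a shift of the noise to analyze a modified mechanism on a discrete domain.
- Comparing both datasets with their common part is the "common-anchor" comparison that Watkins & Arora (2026) carry out on Hessians.
- Redberg & Wang (2021) and Redberg et al. (2023) use the fact that the loss gradient is parallel to the feature vector to reduce the Gaussian density ratio to a scalar, while retaining the Jacobian determinant.

To our knowledge, the reduction of the entire comparison to a monotone map of a line is new.

## 6. Conclusions

The total privacy bound for penalty perturbation follows from a comparison of two intervals. One data point reparametrizes the noise along one direction, with a displacement bounded through $|\mathscr L'|$ and a stretch bounded through the Lipschitz constant of $\mathscr L'$. The rest of the objective enters only through its convexity.

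## A. Proof of Lemma 3.1

If $u=0$, the two proximal maps coincide. Otherwise write $Z=a+\tau u$ with $a\perp u$. By Fubini's theorem it suffices to prove (6) conditionally on $a$. Given $a$, the scalar $\tau$ has density $p(s)\propto\exp(-\alpha\|a+su-z_0\|)$. By the triangle inequality and $\|u\|\le1$,

$$e^{-\alpha b}p(s)\le p(s')\le e^{\alpha b}p(s)\quad\text{whenever }|s'-s|\le b.\tag{8}$$

**Sliding the noise.** Define

$$g(s)=\operatorname{prox}_H(a+su),\qquad\phi(s)=s+b\mathscr L'\big(u^Tg(s)\big).$$

By (3), $g(s)+\nabla H_u(g(s))=a+\phi(s)u$, that is,

$$\operatorname{prox}_{H_u}\big(a+\phi(s)u\big)=g(s).\tag{9}$$

For $r<s$, put $\Delta=u^T(g(s)-g(r))$. By (4), $\Delta^2\le\|g(s)-g(r)\|^2\le(s-r)\Delta$, so $0\le\Delta\le s-r$. Since $\mathscr L'$ is bounded by $1$ in absolute value, nondecreasing and $c_1$-Lipschitz,

$$|\phi(s)-s|\le b,\qquad1\le\frac{\phi(s)-\phi(r)}{s-r}\le1+c_1b.\tag{10}$$

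Thus $\phi$ is an increasing bijection of $\mathbb R$, and by (9) the two outputs are

$$\operatorname{prox}_H(Z)=g(\tau),\qquad\operatorname{prox}_{H_u}(Z)=g\big(\phi^{-1}(\tau)\big).$$

**Comparing intervals.** Let $I=(r,s)$, and let $\psi$ be the affine function that agrees with $\phi$ at $r$ and $s$. By (10), its slope $k$ lies in $[1,1+c_1b]$. Also $|\psi(v)-v|\le b$ at both endpoints, and hence throughout $I$. Now

$$\Pr\big(\phi^{-1}(\tau)\in I\big)=\int_{\phi(r)}^{\phi(s)}p(w)\,dw=k\int_r^sp(\psi(v))\,dv,$$

so (8) gives

$$e^{-\alpha b}\Pr(\tau\in I)\le\Pr\big(\phi^{-1}(\tau)\in I\big)\le(1+c_1b)\,e^{\alpha b}\Pr(\tau\in I).$$

These inequalities pass from intervals to open sets by countable additivity, and then to all Borel sets $I$ by outer regularity. Taking $I=g^{-1}(S)$ proves (6). ∎

## B. Proof of Theorem 4.1

Suppose that $\hat D_{all}$ arises from $D_{all}$ by replacing $(x,y)$ with $(\hat x,\hat y)$ at node $i$. Fix $t$ and a history $f(0),\dots,f(t-1)$. By (2), the history determines every $z_j(t)$, in the same way for both datasets. By (5), the models $f_1(t),\dots,f_N(t)$ are conditionally independent given the history, and only the conditional law of $f_i(t)$ differs between the datasets.

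Let $H$ be $O(\cdot,D_i)/(2\eta_i(t)V_i)$ with the term of $(x,y)$ deleted. Put $b=b_i(t)$, $\alpha=\alpha_i(t)$ and $Z=z_i(t)-\epsilon_i(t)$. Then $f_i(t)$ equals $\operatorname{prox}_{H_{yx}}(Z)$ under $D_{all}$ and $\operatorname{prox}_{H_{\hat y\hat x}}(Z)$ under $\hat D_{all}$. The upper bound in (6), followed by the lower bound, gives for every Borel set $S$

$$\Pr\big(\operatorname{prox}_{H_{yx}}(Z)\in S\big)\le(1+c_1b)e^{\alpha b}\Pr\big(\operatorname{prox}_H(Z)\in S\big)\le(1+c_1b)e^{2\alpha b}\Pr\big(\operatorname{prox}_{H_{\hat y\hat x}}(Z)\in S\big).$$

Hence, for every history, the conditional law of $f(t)$ under $D_{all}$ is at most $(1+c_1b_i(t))e^{2\alpha_i(t)b_i(t)}$ times its conditional law under $\hat D_{all}$. The law of $f(0)$ is the same for both datasets. Integrating successively over $f(T),\dots,f(0)$ multiplies these factors, so the inequality of Definition 2.1 holds with the factor

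$$\prod_{t=1}^T\big(1+c_1b_i(t)\big)e^{2\alpha_i(t)b_i(t)}\le e^{\beta_0}.$$

The inequality in (7) follows from $\ln(1+v)\le v$ and the definition of $b_i(t)$. ∎
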